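# The Learning Complexity of Combinatorial Pure Exploration on a Random Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the complexity measure $H$ of Gabillon et al. [2016] can be improved on typical instances of the best path problem. The arms are the vertices of an $n\times n$ grid, their means are independent standard exponential variables, and the noise is standard Gaussian. We show that, with probability tending to one over the means, $H=n^{7/3+o(1)}$, whereas the optimal fixed confidence sample complexity is $n^{2+o(1)}\log(1/\delta)$. The earlier measure that $H$ refines equals $n^{4+o(1)}$. On these instances $H$ therefore gains a factor $n^{5/3+o(1)}$ over its predecessor and can be improved by a further factor of exactly $n^{1/3+o(1)}$. We also show that certificates built from one interval per arm cannot achieve this improvement.

## 1 Introduction

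In combinatorial pure exploration, a learner samples individual arms in order to find the feasible set with the largest total mean. Finding the best path in a graph is a standard example, studied with a Bayesian prior by Ryzhov and Powell [2011]. For general decision spaces, Chen et al. [2014] gave algorithms whose guarantees scale with a measure $H^\odot$, which compares every set with the optimal one. Gabillon et al. [2016] instead compared each set with its *complement*, the better set that exposes its suboptimality most easily. Their measure $H$ never exceeds $H^\odot$ and is much smaller on some specially built graphs. They asked how far it is from optimal.

Later work answered this question on designed instances. Chen et al. [2017] introduced an instance-wise lower bound $\rho^*$ and an algorithm whose guarantee scales with $\rho^*\log|\mathcal C|$, where $\mathcal C$ is the decision space. With two disjoint decision sets, $H$ is too large by a factor proportional to the number of arms. Cao and Krishnamurthy [2019] improved on $H$ for other symmetric instances. Katz-Samuels et al. [2020] obtained a guarantee in terms of a squared Gaussian width $\gamma^*$, which is defined through an optimization problem. These results do not tell us what complements gain, or what they lose, when the means are not chosen to make a point.

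In this paper, we settle both questions for paths in a grid with independent exponential means. The guarantees involving $H^\odot$, $\rho^*\log|\mathcal C|$ and $H$ turn out to have exponents $4$, $3$ and $7/3$ in the side length, and the optimal exponent is $2$. We reach it by constructing an allocation that bounds $\gamma^*$, so the algorithm of Katz-Samuels et al. [2020] is nearly optimal here. To our knowledge, neither $H$ nor $\gamma^*$ had been evaluated on this model.

The model is known in probability as exponential last passage percolation, and our proofs borrow from that literature. Ganguly and Hammond [2020a,b] studied random perturbations of the Brownian version of the model. They combined the rarity of distant near-ties with the poor weight of thin excursions, and we follow this plan for the smallest gaps. Bhatia [2025] proved related estimates for exponential weights. Near-maximizers were counted in the Brownian model by Calvert et al. [2023] and used by Bhatia [2026] to cover randomly perturbed optimal paths. The measure $H$, however, is governed by *adversarial* perturbations. Our main new ingredient is a count of the vertices that such perturbations can place on the best path.

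We define the problem in Sect. 2 and state this count in Sect. 3. In Sect. 4 we determine $H$ and the optimal sample complexity, and in Sect. 5 we compare them with other measures. The remaining proofs are in the appendices.

## 2 Problem Formulation

The $K=n^2$ arms are the vertices of $\{1,\dots,n\}^2$. The decision space $\mathcal C$ consists of the up-right paths from $(1,1)$ to $(n,n)$, each of which has $2n-1$ vertices. The means $\mu_v$ are drawn once, independently, from the exponential law with mean one. Pulling $v$ returns a sample of $\mathcal N(\mu_v,1)$.

The weight of a path is $\mu_U=\sum_{v\in U}\mu_v$. Almost surely, distinct paths have distinct weights. We write $U^*$ for the best path, $\Delta_U=\mu_{U^*}-\mu_U$ for the gap of $U$, and $U\oplus V$ for the symmetric difference. An algorithm is *$\delta$-correct* if it returns the best path with probability at least $1-\delta$ for every mean vector with a unique optimum.

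**Definition 1.** Set $G(U^*)=0$. For $U\ne U^*$ and an arm $v$, let
$$G(U)=\max_{V\in\mathcal C:\,\mu_V>\mu_U}\frac{\mu_V-\mu_U}{|U\oplus V|},\qquad G_v=\min_{U:\,v\in U\oplus U^*}G(U),\qquad \Delta_v=\min_{U:\,v\in U\oplus U^*}\Delta_U .$$
The two complexity measures are $H=\sum_vG_v^{-2}$ and $H^\odot=\mathrm{width}(\mathcal C)^2\sum_v\Delta_v^{-2}$.

This form of $H$ agrees with the original definition by Lemma 3 of Gabillon et al. [2016]. The source and the sink lie on every path and are omitted from the sums. The width is the size of the largest exchange needed to move between decision sets [Chen et al., 2014]. Here it equals $4n-6$, because the union of the two boundary paths contains no third path.

**Definition 2.** For a positive probability vector $\alpha$ on the arms, let $\xi_v\sim\mathcal N(0,1/\alpha_v)$ be independent. Then
$$\rho^*=\inf_\alpha\max_{U\ne U^*}\frac{\mathrm{Var}(\xi_U-\xi_{U^*})}{\Delta_U^2},\qquad \gamma^*=\inf_\alpha\Big(\mathbb E_\xi\max_{U\ne U^*}\frac{\xi_U-\xi_{U^*}}{\Delta_U}\Big)^2 .$$

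We put $L=\log n$ and write $a\lesssim b$ if $a\le L^Cb$ for a constant $C$ and all large $n$. An event holds *with high probability* (w.h.p.) if its probability tends to one. It holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-c})$ for every $c$. All factors $n^{o(1)}$ below lie between $\exp(\pm C(\log\log n)^2)$.

## 3 Regular Paths

An arm has a large complexity when it separates $U^*$ from a path that no local change improves by much. The following definition captures such paths.

**Definition 3.** The *deficit* of an up-right path is the largest weight of a path with the same end vertices, minus its own weight. A path is *$r$-regular* if each of its subpaths has deficit at most $1+rk$, where $k$ is the number of vertices of the subpath. We denote by $A_r$ the union of the $r$-regular paths of $\mathcal C$.

Replacing a subpath of $k$ vertices changes at most $2k$ arms. Moreover, $|U\setminus V|=|U\oplus V|/2$ on $\mathcal C$. Hence, for any set of arms $S$ and any $|c|\le 2r$,
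$$U\text{ is optimal for }\mu+c\mathbf 1_S\ \Longrightarrow\ G(U)\le r\ \Longrightarrow\ U\text{ is }2r\text{-regular}.\tag{1}$$

**Lemma 1.** *W.o.p., for all $r>0$, every row of the grid contains at most $n^{o(1)}(1+nr^{3/2})$ vertices of $A_r$.*

The proof is in Appendix D. At the critical value $r=n^{-2/3}$, a perturbation can move a constant fraction of the best path, as we show next. Yet all the paths obtainable in this way together occupy only $n^{o(1)}$ vertices per row.

## 4 Learning Complexity of the Grid

### 4.1 The Complexity $H$

**Theorem 1.** *In the model of Sect. 2, w.h.p. $H\le n^{7/3+o(1)}$. Conversely, for every $\epsilon>0$ there is $c>0$ such that $\mathbb P(H\ge cn^{7/3})\ge1-\epsilon$ for all large $n$.*

The lower bound rests on a distant competitor, constructed in Appendix B.

**Lemma 2.** *There is a path $V_0\in\mathcal C$ with $|V_0\cap U^*|\le n$ such that $n^{-1/3}\Delta_{V_0}$ is bounded in probability.*

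*Proof of the lower bound in Theorem 1.* Let $r=\Delta_{V_0}/n$, and let $U$ be optimal for $\mu-2r\mathbf 1_{U^*}$. (Aldous and Percus [2003] penalize the optimum in a similar way.) Comparing $U$ with $V_0$ gives
$$2r|U\cap U^*|\le\Delta_{V_0}+2rn=3rn .$$
Thus $U^*\setminus U$ has at least $n/2-1$ vertices. Each of them has $G_v\le r$ by (1), so $H\ge(n/2-1)\,n^2/\Delta_{V_0}^2$. ∎

The upper bound is proved in Appendix E. Lemma 1 handles the arms with $G_v\ge n^{-2/3}$. For smaller $r$, we show that the arms with $G_v\approx r$ lie in $\lesssim(nr)^3$ rows, and we apply Lemma 1 in those rows.

### 4.2 The Optimal Sample Complexity

**Theorem 2.** *In the model of Sect. 2, w.h.p. over the means, the following hold for every $\delta\le0.1$.*

*(a) If a $\delta$-correct algorithm stops within $N$ pulls with probability at least $0.6$, then $N\ge \frac{n^2}{16L^6}\log\frac1{4\delta}$. Moreover, $\rho^*\ge n^2/L^6$.*

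*(b) We have $\rho^*+\gamma^*\le n^{2+o(1)}$. Consequently, a $\delta$-correct algorithm that does not know the law of the means returns $U^*$ within $n^{2+o(1)}\log(1/\delta)$ pulls, with probability at least $1-\delta$.*

The proof is in Appendix F. Its idea is that an arbitrary error of size $\sigma$ per arm can add $k\sigma$ to the best weight over $k$ steps, whereas independent noise adds at most $k\sigma^2$ on average. An arm of $A_r$ therefore needs about $1/r$ pulls instead of $1/r^2$, apart from a few near-ties.

## 5 Comparison of Learning Complexities

**Theorem 3.** *In the model of Sect. 2, w.h.p. $H^\odot=n^{4+o(1)}$.*

The proof is in Appendix E. Since $\log|\mathcal C|=\Theta(n)$, the three theorems give the following values w.h.p. at constant confidence.

| Quantity | Value |
|---|---|
| $H^\odot$ [Chen et al., 2014] | $n^{4+o(1)}$ |
| $\rho^*\log\lvert\mathcal C\rvert$ [Chen et al., 2017] | $n^{3+o(1)}$ |
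| $H$ [Gabillon et al., 2016] | $n^{7/3+o(1)}$ |
| Optimal sample complexity | $n^{2+o(1)}$ |

One might hope to close the last gap by choosing better per-arm accuracies than $G_v$. The next result rules this out.

**Proposition 1.** *Suppose that $U^*$ is optimal for every $\nu$ with $|\nu_v-\mu_v|\le\tau_v^{-1/2}$ for all $v$. Then $\sum_v\tau_v\ge(2n-2)^3/\Delta_{V_0}^2$, which w.h.p. is at least $n^{7/3-o(1)}$.*

*Proof.* The hypothesis gives $\sum_{v\in V_0\oplus U^*}\tau_v^{-1/2}\le\Delta_{V_0}$. The sum has at least $2n-2$ terms. Hölder's inequality and Lemma 2 give the claim. ∎

Thus $H$ is optimal, up to $n^{o(1)}$, among certificates that use one interval per arm. Gabillon et al. [2016] also suggested replacing $|U\oplus V|$ by the asymmetric distance $|U\setminus V|$. On the grid this changes $H$ only by a factor of four.

## 6 Discussion

On a random grid with $K$ arms, complements reduce the guarantee from $K^{2+o(1)}$ to $K^{7/6+o(1)}$. The remaining factor $K^{1/6+o(1)}$ is the cost of ignoring the cancellation of errors along a path.

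Our proofs use the exponential law, both through the exact results recalled in Appendix A and through its explicit density. We expect the same exponents for other smooth, light-tailed laws, but do not prove this. It also remains open whether the factors $n^{o(1)}$ can be removed, and what the exponents are for random matchings.

## References

D. Aldous and A. Percus. Scaling and universality in continuous length combinatorial optimization. *PNAS*, 2003.

R. Basu, S. Ganguly, A. Hammond, and M. Hegde. Interlacing and scaling exponents for the geodesic watermelon in last passage percolation. arXiv:2006.11448, 2020.

R. Basu, C. Hoffman, and A. Sly. Nonexistence of bigeodesics in planar exponential last passage percolation. *Comm. Math. Phys.*, 2022.

R. Basu, V. Sidoravicius, and A. Sly. Last passage percolation with a defect line and the solution of the slow bond problem. arXiv:1408.3464, 2014.

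R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 2006.

M. Bhatia. Near-existence of bigeodesics in dynamical exponential last passage percolation. arXiv:2504.12293, 2025.

M. Bhatia. Geodesic traces in dynamical Brownian last passage percolation. arXiv:2609.35103, 2026.

J. Calvert, A. Hammond, and M. Hegde. Brownian structure in the KPZ fixed point. *Astérisque*, 2023.

T. Cao and A. Krishnamurthy. Disagreement-based combinatorial pure exploration: Sample complexity bounds and an efficient algorithm. *COLT*, 2019.

L. Chen, A. Gupta, J. Li, M. Qiao, and R. Wang. Nearly optimal sampling algorithms for combinatorial pure exploration. *COLT*, 2017.

S. Chen, T. Lin, I. King, M. Lyu, and W. Chen. Combinatorial pure exploration of multi-armed bandits. *NIPS*, 2014.

I. Corwin and A. Hammond. Brownian Gibbs property for Airy line ensembles. *Invent. Math.*, 2014.

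A. B. Dieker and J. Warren. On the largest-eigenvalue process for generalized Wishart random matrices. arXiv:0812.1504, 2008.

B. Efron. Tweedie's formula and selection bias. *JASA*, 2011.

V. Gabillon, A. Lazaric, M. Ghavamzadeh, R. Ortner, and P. Bartlett. Improved learning complexity in combinatorial pure exploration bandits. *AISTATS*, 2016.

S. Ganguly and A. Hammond. The geometry of near ground states in Gaussian polymer models. arXiv:2010.05836, 2020a.

S. Ganguly and A. Hammond. Stability and chaos in dynamical last passage percolation. arXiv:2010.05837, 2020b.

K. Johansson. Shape fluctuations and random matrices. *Comm. Math. Phys.*, 2000.

J. Katz-Samuels, L. Jain, Z. Karnin, and K. Jamieson. An empirical process approach to the union bound: Practical algorithms for combinatorial and linear bandits. arXiv:2006.11685, 2020.

M. Ledoux and B. Rider. Small deviations for beta ensembles. *Electron. J. Probab.*, 2010.

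I. Ryzhov and W. Powell. Information collection on a graph. *Operations Research*, 2011.

A. Soshnikov. A note on universality of the distribution of the largest eigenvalues in certain sample covariance matrices. *J. Stat. Phys.*, 2002.

## A Notation and Known Results

We extend the weights independently to $\mathbb Z^2$ and work within distance $O(n)$ of the grid. There are polynomially many choices of points, rows and intervals, so estimates that hold w.o.p. hold for all such choices simultaneously. W.o.p. every weight is at most $L^2$.

A length is *large* if it exceeds $L^C$, and $r$ is *small* if $r\le L^{-C}$, for a sufficiently big constant $C$. In each lemma, this constant and the exponents hidden in the conclusion depend only on the exponents hidden in the hypotheses. The letter $\Lambda$ denotes a power of $L$.

A *pair* of height $t\ge1$ consists of points $p=(x,y)$ and $q=(x+m,y+t)$ with $m\ge0$. A path of this pair runs from $(x,y+1)$ to $q$ and has $m+t$ vertices. Its *cut point* in a row is its last vertex in that row, and its cut point in row $y$ is $p$. A path splits into disjoint pieces at its cut points. The paths of the pair $((1,0),(n,n))$ form $\mathcal C$.

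The heaviest path of a pair is its *geodesic*, with weight $T(p,q)$. The *centered weight* of a path is the sum of $\mu_v-2$ along it, and we set $W(p,q)=T(p,q)-2(m+t)$. A pair is *aligned* if $t\le n$ and $|m-t|\lesssim t^{2/3}$. The model is invariant under a half-turn of the plane. Let $g(m,t)=(\sqrt m+\sqrt t)^2$.

**Fact 1.** For each $\kappa>1$ there are $c,C>0$ such that $\mathbb P(|T-g|\ge ut^{1/3})\le Ce^{-cu}$ for all $u>0$, whenever $m/t\in[1/\kappa,\kappa]$ [Johansson, 2000, Ledoux and Rider, 2010]. Moreover, there is $c_0>0$ such that $\mathbb EW\le-c_0t^{1/3}$ when $t$ exceeds a constant and $m/t$ is close enough to one [Basu et al., 2020, Assumption 2, verified in their Appendix A].

It follows that w.o.p.
$$|T-g|\lesssim t^{1/3}\ \text{ if } m/t\in[\tfrac14,4],\qquad T\le g+\tfrac{m+t}{100}\ \text{ if $t$ is large},\qquad |W|\lesssim t^{1/3}\ \text{ for aligned pairs}.\tag{2}$$
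For the second bound, enlarge the shorter side of the rectangle to at least $10^{-6}$ times the longer one. For the third, use $g-2(m+t)=-(\sqrt m-\sqrt t)^2$ when $t$ is large, and the bound on the weights otherwise.

**Fact 2.** Let $\lambda_1=\mu_{U^*}$, and let $\lambda_1+\lambda_2$ be the largest total weight of two disjoint paths in the grid. The two paths can be taken from $(1,2)$ to $(n,n)$ and from $(1,1)$ to $(n,n-1)$. The pair $(\lambda_1,\lambda_2)$ has the law of the top two eigenvalues of an $n\times n$ complex Wishart matrix [Basu et al., 2020, Sect. 2]. In particular, $n^{-1/3}(\lambda_1-\lambda_2)$ is bounded in probability [Soshnikov, 2002].

**Fact 3.** In a rectangle with $N$ columns and $t$ rows, let $X(x)$ be the largest weight of a path from $(1,1)$ to $(x,t)$. The RSK correspondence produces an interlacing array whose level $x$ has largest entry $X(x)$. Given its last level, this array is uniformly distributed [Dieker and Warren, 2008, Sect. 4].

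Increasing the largest entries preserves interlacing as long as they remain nondecreasing in $x$. Integrating out the other entries, we find that $(X(1),\dots,X(N))$ has a density $\pi$ with
$$\pi(X')\ge\pi(X)\quad\text{whenever $X'$ is nondecreasing, } X'\ge X,\text{ and } X'(N)=X(N).\tag{3}$$

**Fact 4.** On every instance with a unique optimum, the oracle-based Peace algorithm returns $U^*$ with probability at least $1-4\delta$ within
$$O\Big(\big[(\gamma^*+\rho^*)\log(R/\delta)+K\big]R\Big)$$
pulls. Here $R=\log(\Gamma/\min_v\Delta_v)$, and $\Gamma\le K^3$ depends only on $\mathcal C$ [Katz-Samuels et al., 2020, Theorem 5].

## B Useful Properties of the Gaps

*Proof of Lemma 2.* Complete the two paths of Fact 2 to paths of $\mathcal C$, which then share only the source and the sink. Their weights sum to at least $\lambda_1+\lambda_2$, so each has gap at most $\lambda_1-\lambda_2$. One of them contains at most $n-2$ of the $2n-3$ inner vertices of $U^*$. ∎

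**Lemma 3.** *W.h.p. some $V\in\mathcal C$ satisfies $0<\Delta_V<(L^3/n)\,|V\oplus U^*|$.*

*Proof.* Let $\epsilon=L/n$, and let $\Psi$ multiply the weights on the best path by $1+\epsilon$. This map preserves the best path, so it is injective. Its Jacobian is $(1+\epsilon)^{2n-1}$, and it multiplies the density by $e^{-\epsilon\mu_{U^*}}$. The image of $\{\mu_{U^*}\ge3n\}$ therefore has probability at most $e^{-n\epsilon}=1/n$.

W.h.p., $\mu$ lies outside this image and $\mu_{U^*}\ge3.5n$. Dividing the weights on $U^*$ by $1+\epsilon$ must then make some other path $V$ optimal. Hence $\Delta_V\le\epsilon L^2|U^*\setminus V|$. ∎

The next lemma is an isolation argument in the style of Beier and Vöcking [2006]. Let $B_\eta=\{v:\Delta_v\le\eta\}$.

**Lemma 4.** *W.h.p. $|B_\eta|\lesssim n\eta$ for all $\eta\le2$. In particular, $\min_v\Delta_v\gtrsim1/n$.*

*Proof.* Given the other weights, there is a threshold $\theta$ such that $v\in U^*$ exactly when $\mu_v>\theta$, and $\Delta_v=|\mu_v-\theta|$. For every real $\theta$,
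$$\mathbb P(|\mu_v-\theta|\le\eta)\le(e^\eta-e^{-\eta})\,\mathbb P(\mu_v>\theta).$$
Summing over $v$ gives $\mathbb E|B_\eta|\le8n\eta$. By Markov's inequality, w.h.p. $|B_\eta|\le L^2n\eta$ for all powers of two $\eta\in[n^{-2},2]$. For the smallest of these, $B_\eta$ is then empty. Monotonicity covers the other values of $\eta$. ∎

## C The Geometry of Regular Paths

The first lemma adapts the dyadic argument of Basu et al. [2014] to regular paths.

**Lemma 5.** *W.o.p. the following holds for all small $r\ge0$. Let $P$ be an $r$-regular path of an aligned pair, with cut points $(x_y,y)$. Then $|x_{y+s}-x_y-s|\lesssim s^{2/3}+s\sqrt r$ for all $y$ and $s\ge1$.*

*Proof.* The claim is trivial if the height of the pair is not large. Consider an interval of rows of large height $t$, over which $P$ advances $m$ columns. Put $\theta=\sqrt{m/t}$ and suppose $\theta\in[0.9,1.1]$. Split the interval into two nearly equal halves, with parameters $t_i,m_i,\theta_i$. The identity
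$$mt-\big(\sqrt{m_1t_1}+\sqrt{m_2t_2}\big)^2=t_1t_2(\theta_1-\theta_2)^2$$
gives
$$g(m,t)-g(m_1,t_1)-g(m_2,t_2)\ge\frac{t_1t_2(\theta_1-\theta_2)^2}{\sqrt{mt}}\ge\frac t5(\theta_1-\theta_2)^2.\tag{4}$$
By regularity, the same difference with $T$ in place of $g$ is at most $1+r(m+t)$.

Since $\theta^2$ is the weighted average of $\theta_1^2$ and $\theta_2^2$, both $\theta_i$ are at most $2$. If one were below $1/2$, the other would exceed $1.1$, and the left side of (4) would be at least $0.07t$. But (2) bounds it by $0.03t$. So both lie in $[1/2,2]$, and the first estimate in (2) yields
$$|\theta_i-\theta|\le|\theta_1-\theta_2|\lesssim t^{-1/3}+\sqrt r .$$

Start from the whole path and halve repeatedly while the heights remain large. Adding the $O(L)$ errors shows inductively that each interval obtained has $|\theta-1|\lesssim t^{-1/3}+\sqrt r$, which keeps $\theta$ in $[0.9,1.1]$. This proves the claim for these intervals. Any other interval is a union of $O(L)$ of them and at most two end pieces, over which $P$ advances $\lesssim1$ rows and columns. ∎

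**Lemma 6.** *W.o.p., if two aligned pairs differ by moving one endpoint $d\ge1$ columns, their values of $W$ differ by $\lesssim\sqrt d$.*

*Proof.* By symmetry, let the pairs be $(p,q)$ and $(p,q')$, of height $t$. Choose a large $s$ with $d^{3/2}\le s\lesssim d^{3/2}$. If $s\ge t$, apply (2). Otherwise let $c$ be the cut point of the geodesic of $(p,q)$ lying $s$ rows below $q$. By Lemma 5, both $(c,q)$ and $(c,q')$ are aligned. Therefore
$$W(p,q)-W(p,q')\le W(c,q)-W(c,q')\lesssim s^{1/3}.$$
Exchanging $q$ and $q'$ completes the proof. ∎

The next proof follows the treatment of slender excursions by Ganguly and Hammond [2020a].

**Lemma 7.** *W.o.p. the following holds for all large $s$ and all $r\le s^{-2/3}$. Let $Q$ be the geodesic of an aligned pair, and let $P$ be an $r$-regular path of an aligned pair. If they cross the same $s$ consecutive rows without meeting there, then their cut points are at distance $\gtrsim s^{2/3}$ in $\gtrsim s$ of these rows.*

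*Proof.* By Lemma 5, (2) and regularity, the centered weight of $P$ in these rows is at least $-\Lambda s^{1/3}$. Divide the rows into $j$ blocks whose heights are within one of $b=s/j$, and put $w=b^{2/3}/\Lambda'$. Here $j$ and $\Lambda'$ are polylogarithmic and are chosen below.

Fix the rows, the pair of $Q$, and a deterministic path $\gamma$ of that pair which satisfies the conclusion of Lemma 5 with $r=0$. Let $E_\gamma$ be the event that some path across these rows

- avoids $\gamma$,
- has its cut points within $w$ of those of $\gamma$ at all block boundaries, and
- has centered weight at least $-\Lambda s^{1/3}$.

Let $W_1,\dots,W_j$ be the values of $W$ between the cut points of $\gamma$ at successive boundaries. They are independent. By Fact 1, they have means at most $-c_0b^{1/3}/2$ and exponential tails on a scale $\lesssim b^{1/3}$. For $j$ a big enough power of $L$, truncation and Hoeffding's inequality give $\sum_iW_i\le-c_0jb^{1/3}/4$ w.o.p.

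By Lemma 6, moving both endpoints of a block by at most $w$ changes $W_i$ by $\lesssim\sqrt w$. Choose $\Lambda'$ so that this change is at most $c_0b^{1/3}/8$. Then w.o.p. every path with the second property above has centered weight at most $-c_0j^{2/3}s^{1/3}/8$. For $j$ big enough, this is below $-\Lambda s^{1/3}$. So $E_\gamma$ fails w.o.p., uniformly in $\gamma$.

The event $E_\gamma$ is increasing in the weights off $\gamma$ and does not depend on the weights on $\gamma$. Given the latter, $\{Q=\gamma\}$ is decreasing in the former. Harris's inequality gives
$$\mathbb P(E_\gamma,\ Q=\gamma)\le\mathbb P(E_\gamma)\,\mathbb P(Q=\gamma).$$
Summing over $\gamma$ shows that w.o.p. $E_Q$ fails. Hence $P$ and $Q$ are more than $w\gtrsim s^{2/3}$ apart at some boundary. By Lemma 5, they remain $w/2$ apart in $\gtrsim s$ adjacent rows. ∎

This gives a version of the coalescence estimate of Basu et al. [2022].

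**Lemma 8.** *W.o.p. the following holds for all large $s$. Take two intervals in rows $2s$ apart such that all pairs between them are aligned. The geodesics of these pairs have $\lesssim1$ distinct cut points in the middle row.*

*Proof.* Choose $M$ geodesics with distinct middle cut points. If two of them met in both the lower and the upper half, uniqueness would make them coincide in between. So any two are disjoint in at least one half.

Lying strictly to the left throughout the lower half is a partial order. It has a chain or an antichain of size at least $\sqrt M$. In either case, $\sqrt M$ of the geodesics are pairwise disjoint in one half. Order them from left to right. By Lemma 7, the distance between two neighbors, summed over the rows of that half, is $\gtrsim s^{5/3}$. By Lemma 5, the same sum for the two extreme geodesics is $\lesssim s^{5/3}$. Hence $M\lesssim1$. ∎

The last lemma controls near-maximizers. It uses (3), a simple relative of the Gibbs property of Corwin and Hammond [2014].

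**Lemma 9.** *Fix $p$, a row $y$ at large height $t$ above $p$, and an interval $I$ such that $(p,(x,y))$ is aligned for all $x\in I$. Let $X(x)=T(p,(x,y))$, and let $Y$ be a random function on $I$ independent of the weights in rows up to $y$. Let $x^*$ maximize $f=X+Y$ on $I$, and put $I_\eta=\{x\in I:f(x)\ge f(x^*)-\eta\}$.*

*(i) W.o.p., for all $\eta\ge1$, the set $I_\eta$ is covered by $\lesssim1$ intervals of length $\eta^2$.*

*(ii) For large $w$ and any $\eta>0$, the probability that $I_\eta$ contains a point at distance at least $w$ from $x^*$ is $\lesssim\eta/\sqrt w+n^{-10}$.*

*Proof.* Condition on $Y$, and regard $X$ as a vector extending well to the right of $I$. Call $X$ *good* if
$$|X(x')-X(x)-2(x'-x)|\le\Lambda\sqrt{x'-x}$$
for all $x<x'$ within $3t^{2/3}$ of $I$. By Lemma 6, $X$ is good w.o.p. for a suitable $\Lambda\ge1$.

**Raising a block.** Let $\Lambda^2\le\ell\le t^{2/3}$ and $0\le h\le\sqrt\ell/(6\Lambda)$. Let $B=[b,b+\ell)$ meet $I$, and put
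$$S_1=X(b)-X(b-\ell),\qquad S_2=X(b+2\ell)-X(b+\ell).$$
To *raise $B$ by $h$*, multiply the increments of $X$ on $[b-\ell,b]$ by $1+h/S_1$, and those on $[b+\ell,b+2\ell]$ by $1-h/S_2$. This adds $h$ to $X$ on $B$, adds between $0$ and $h$ on the two ramps, and changes nothing else.

On each ramp, the map shifts the sum of the increments and keeps their proportions. It is therefore injective. For good $X$ we have $S_i\ge\ell$ and $|S_1-S_2|\le2\Lambda\sqrt\ell$, so its Jacobian is
$$\big[(1+h/S_1)(1-h/S_2)\big]^{\ell-1}\ge\big(1-3h\Lambda\ell^{-3/2}\big)^{\ell}\ge\tfrac12 .$$
By (3), the image of any set $E$ of good vectors has probability at least $\mathbb P(E)/2$. If we raise $k$ blocks whose left ends differ by multiples of $3\ell$, their ramps involve disjoint increments, and the bound becomes $2^{-k}\mathbb P(E)$.

**Proof of (i).** It suffices to treat powers of two $\eta$. Let $\ell=\lceil(12\Lambda\eta)^2\rceil$. If $\ell>t^{2/3}$, the claim holds because $|I|\lesssim t^{2/3}$. Otherwise, partition the columns into blocks of length $\ell$, and divide the blocks into three classes by taking every third one. Let $M$ count the blocks of one class that meet $I_\eta$.

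For a set $\mathcal S$ of $k$ blocks of this class, let $E_{\mathcal S}$ be the event that $X$ is good and all blocks of $\mathcal S$ meet $I_\eta$. Raise them all by $2\eta$. They become exactly the $k$ blocks of the class with the highest maxima of $f$. The images of the different events $E_{\mathcal S}$ are thus disjoint, and
$$\mathbb E\Big[\tbinom Mk;\ X\text{ good}\Big]=\sum_{\mathcal S}\mathbb P(E_{\mathcal S})\le2^k .$$
Hence $\mathbb E[(5/4)^M;\,X\text{ good}]\le2$, and $M\le L^2$ w.o.p.

**Proof of (ii).** We may assume $w\le|I|\lesssim t^{2/3}$. Partition the columns into blocks of length $\ell=\lfloor\min(w,t^{2/3})/4\rfloor\gtrsim w$. Define the *margin* as $f(x^*)-\max_{|x-x^*|\ge w}f(x)$. Let $E_B$ be the event that $X$ is good, $x^*\in B$, and the margin is at most $\eta$.

Raising $B$ by $h$ preserves $x^*$ and adds exactly $h$ to the margin. For $h=0,2\eta,4\eta,\dots$ up to $\sqrt\ell/(6\Lambda)$, the images of $E_B$ are therefore disjoint subsets of $\{x^*\in B\}$. Thus
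$$\mathbb P(E_B)\le24\Lambda\eta\,\ell^{-1/2}\,\mathbb P(x^*\in B).$$
Summing over $B$ proves the claim. ∎

## D Proof of Lemma 1

We work on the event where (2) and Lemmas 5, 8 and 9(i) hold for all choices of points and intervals. If $r$ is not small, the claim follows from $n\lesssim nr^{3/2}$. Otherwise, fix a row $y$ and put $D=\min(y,n-y)$. Let $F$ be the set of columns of the cut points in row $y$ of the $r$-regular paths of $\mathcal C$. By Lemma 5, each vertex of $A_r$ in this row is within $\lesssim1$ of $F$. So it suffices to bound $|F|$.

**Step 1.** We claim the following. Let $w$ be large, with $w\le w_1:=\min\{(D/2)^{2/3},1/(4r)\}$, and let $I$ be an interval of length $w$. Then $F\cap I$ is covered by $\lesssim1$ intervals of length $\max(1,r^2w^3)$.

Put $s=\lfloor w^{3/2}\rfloor$. Let an $r$-regular path have cut point $z=(x,y)$ with $x\in I$, and let $a$ and $b$ be its cut points in rows $y-2s$ and $y+2s$. Since $s\le r^{-3/2}$, Lemma 5 shows that $(a,z)$ and $(z,b)$ are aligned. Regularity gives
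$$T(a,z)+T(z,b)\ge T(a,b)-\eta,\qquad\text{where }1\le\eta\lesssim1+rs .$$

Let $c$ and $c'$ be the cut points of the geodesics of $(a,z)$ and $(z,b)$ in rows $y-s$ and $y+s$. Using $T(a,b)\ge T(a,c)+T(c,c')+T(c',b)$, we obtain
$$T(c,z)+T(z,c')\ge T(c,c')-\eta .$$
Thus $x\in I_\eta$ for the function $f=T(c,\cdot)+T(\cdot,c')$. By Lemma 8, there are $\lesssim1$ possibilities for $(c,c')$ as the path and $x$ vary. Applying Lemma 9(i) to each of them proves the claim.

**Step 2.** Apply Lemma 5 from the nearer end of the grid. It places $F$ in an interval of length $\lesssim1+D^{2/3}+D\sqrt r$, which is covered by $\lesssim1+nr^{3/2}$ intervals of length $\max(1,w_1)$.

Now apply Step 1 repeatedly. Each application replaces $rw$ by $(rw)^3$, unless the new length is $1$, and initially $rw\le1/4$. After $O(\log\log n)$ applications the length is no longer large, so each interval contains $\lesssim1$ columns. Each application multiplies the number of intervals by at most the same power of $L$. Hence
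$$|F|\le L^{O(\log\log n)}(1+nr^{3/2}).\qquad∎$$

## E Proofs of Theorems 1 and 3

Two paths of $\mathcal C$ differ in a sequence of *bubbles*, each lying between two consecutive common vertices. The two sides of a bubble have the same number of vertices, and exchanging them yields paths of $\mathcal C$. The *height* of a bubble is the number of rows strictly between its two common vertices.

*Proof of the upper bound in Theorem 1.* Arms with $G_v>1$ contribute at most $n^2$. By Lemma 4, w.h.p. $G_v\ge\min_u\Delta_u/(4n)\ge n^{-3}$ for all $v$. There remain $O(L)$ classes $\{v:r/2<G_v\le r\}$, with $r$ a power of two.

**Case 1)** $r\ge n^{-2/3}/2$.

By (1), each arm of the class lies on $U^*$ or on another $2r$-regular path. By Lemma 1, the class contributes at most
$$n^{o(1)}\big(nr^{-2}+n^2r^{-1/2}\big)\le n^{7/3+o(1)} .$$

**Case 2)** $r<n^{-2/3}/2$.

Each arm of the class lies in a bubble between $U^*$ and a path $U$ with $G(U)\le r$. Let each side of this bubble have $k$ vertices. By the definition of $G(U)$, the weights of the two sides differ by at most $2rk$. So the path obtained from $U^*$ by exchanging only this bubble has gap at most $2rk$. By Lemma 5, $k$ is $\lesssim1$ times one plus the height.

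*Case 2.1) The height is not large.* Then $\Delta_v\lesssim r$. By Lemma 4, there are $\lesssim nr$ such arms, and there are none unless $r\gtrsim1/n$. They contribute $\lesssim n/r\lesssim n^2$.

*Case 2.2) The height is in $[s,2s)$ for a large power of two $s$.* Call a row *marked* if some path of gap at most $\Lambda rs$ has its cut point there within $\Lambda n^{2/3}$ of the diagonal and at distance at least $s^{2/3}/\Lambda$ from the cut point of $U^*$. The path $U$ is $2r$-regular, and $2r\le s^{-2/3}$. By Lemmas 5 and 7, for a suitable $\Lambda$, the bubble spans $\gtrsim s$ marked rows.

Let $M$ be the total number of marked rows. In each row, apply Lemma 9(ii) with $X$ measured from the farther end of the grid and $Y$ from the nearer end, after a half-turn if necessary. This gives
$$\mathbb EM\lesssim n\cdot\frac{rs}{s^{1/3}}=nrs^{2/3}.$$
By Markov's inequality, w.h.p. $M\lesssim nrs^{2/3}$ for all $O(L^2)$ pairs $(r,s)$ simultaneously. If such a bubble exists, then $s\lesssim M$, and therefore
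$$s\lesssim(nr)^3\qquad\text{and}\qquad M\lesssim(nr)^3.\tag{5}$$

Each of these bubbles meets an interval of at most $2s+2$ rows, of which $\gtrsim s$ are marked. Choose a subfamily of these intervals that has the same union and covers no row more than twice. It follows that the bubbles together meet $\lesssim M\lesssim(nr)^3$ rows. Their vertices belong to $A_{n^{-2/3}}$, so Lemma 1 allows only $n^{o(1)}$ of them per row. Their contribution to $H$ is at most
$$n^{o(1)}(nr)^3r^{-2}=n^{3+o(1)}r\le n^{7/3+o(1)}.\qquad∎$$

*Proof of Theorem 3.* The width is $4n-6$, so we must show that $\sum_v\Delta_v^{-2}=n^{2+o(1)}$. Gaps above $1$ contribute at most $n^2$. By Lemma 4, the gaps in $(\eta/2,\eta]$ contribute $\lesssim n/\eta$, and they occur only for $\eta\gtrsim1/n$. This gives the upper bound.

For the lower bound, let $r=L^3/n$. By Lemma 3, w.h.p. $U^*$ is not optimal for $\mu-2r\mathbf 1_{U^*}$. By (1), some arm $v$ then has $G_v\le r$. By Case 2 above and (5), its bubble has height $\lesssim1$. Hence $\Delta_v\lesssim1/n$. ∎

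## F Proof of Theorem 2

### F.1 The Lower Bound

Let $r=L^3/n$ and take $V$ from Lemma 3. The Cauchy–Schwarz inequality gives $\rho^*\ge|V\oplus U^*|^2/\Delta_V^2\ge r^{-2}$.

Under $\nu=\mu+4r\mathbf 1_{V\setminus U^*}$, the path $V$ is better than $U^*$, and the optimum is almost surely unique. Consider the event that the algorithm stops within $N$ pulls and returns $U^*$. It has probability at least $1/2$ under $\mu$ and at most $\delta$ under $\nu$. Each pull contributes at most $8r^2$ to the Kullback–Leibler divergence. The chain rule and the data processing inequality give
$$8r^2N\ge\mathrm{kl}(\tfrac12,\delta)\ge\tfrac12\log\tfrac1{4\delta}.\qquad∎$$

### F.2 The Effect of Independent Noise

**Lemma 10.** *Given $\mu$, let the $\zeta_v$ be independent centered Gaussians whose variances may depend on $\mu$ but are at most $\sigma^2$. Fix two vertices joined by paths of $k$ vertices. Let $Z$ be the largest weight of such a path under $\mu+\zeta$, minus the largest weight under $\mu$. Then, averaging over both $\mu$ and $\zeta$,*
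$$\mathbb Ee^{\theta Z}\le e^{k\sigma^2(\theta+\theta^2/2)}\ \text{ for all }\theta>0,\qquad\text{and}\qquad\mathbb EZ\le k\sigma^2 .$$

*Proof.* Given $\mu$, the variable $e^{\theta Z}$ is convex in $\zeta$. Adding independent Gaussian noise can only increase its expectation. We may thus assume that all variances equal $\sigma^2$, so that $\zeta$ is independent of $\mu$.

Condition on $\nu=\mu+\zeta$, as in Tweedie's formula [Efron, 2011]. The $\zeta_v$ are then independent, with densities proportional to $e^{z-z^2/(2\sigma^2)}\mathbf 1\{z\le\nu_v\}$. Each is stochastically dominated by $\mathcal N(\sigma^2,\sigma^2)$. The best path $P$ under $\nu$ is now fixed, and $Z\le\zeta_P$. This proves the first bound. The second follows from Jensen's inequality as $\theta\to0$. ∎

### F.3 The Upper Bound

Let $r$ range over the powers of two in $[1/(2n),2L^2]$, and $\eta$ over those in $[n^{-2},2]$. Define
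$$\tau_v=1+\sum_r\frac{L^3}{r}\mathbf 1\{v\in A_r\}+\sum_\eta\frac{nL^3}{\eta}\mathbf 1\{v\in B_\eta\}.$$
By Lemmas 1 and 4, w.h.p. $\sum_v\tau_v\le n^{2+o(1)}$. Given $\mu$, let $\xi_v\sim\mathcal N(0,1/\tau_v)$ be independent, and let $\widehat U$ be optimal for $\mu+\xi$. Steps 1–3 show that $\widehat U=U^*$ w.h.p. over both $\mu$ and $\xi$.

**Step 1.** We claim that w.o.p., for each $r$ and each subpath $P$ of an $r$-regular path of $\mathcal C$,
$$|\xi_P|\le\frac{1+r|P|}{100}.\tag{6}$$
Apply Lemma 10 with $\zeta=\pm200\,\xi\mathbf 1_{A_r}$, $\sigma^2=200^2r/L^3$ and $\theta=L^2$. For large $n$ we have $\sigma^2(1+\theta/2)\le r$, so $\mathbb P(Z>1+rk)\le e^{-L^2}$. Take a union bound over the end vertices, the signs and $r$. Since $P\subseteq A_r$ and its deficit is at most $1+r|P|$, we get $\pm200\,\xi_P\le2(1+r|P|)$.

**Step 2.** We show that, on the event (6), if $\widehat U$ is $r$-regular then it is $r/2$-regular.

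Let $V$ be optimal for $\nu=\mu+(r/8)\mathbf 1_{\widehat U}$. By (1), $V$ is $r$-regular. Consider the portions of $V$ and $\widehat U$ strictly between two common vertices, with $k'$ vertices each. As $\widehat U$ is optimal for $\mu+\xi$, (6) shows that the $\mu$-weight of the portion of $V$ exceeds that of $\widehat U$ by at most $(1+rk')/50$. The same bound holds for the $\nu$-weights. If the portions form a single bubble, the advantage of $V$ in $\nu$-weight is at most
$$\frac{1+rk'}{50}-\frac{rk'}{8}\le\frac1{50}.$$

Now take a subpath $P$ of $\widehat U$ with $k$ vertices. Extend it in both directions to the nearest vertices shared with $V$. This cannot decrease its $\nu$-deficit. Since $V$ is $\nu$-optimal, the $\nu$-deficit of the extension equals the advantage of $V$ over it. The extension consists of at most two end bubbles and a middle part inside $P$. So the $\nu$-deficit of $P$ is at most $(3+rk)/50$. Its $\mu$-deficit is then at most
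$$\frac{3+rk}{50}+\frac{rk}8\le1+\frac{rk}2 ,$$
as claimed.

W.o.p. every path is $L^2$-regular. By induction, $\widehat U$ is $1/(2n)$-regular, and so $\Delta_{\widehat U}\le2$.

**Step 3.** Fix $\eta$, let $\zeta=2\xi\mathbf 1_{B_\eta}$, and put
$$Z_\eta=\max_{U\in\mathcal C}(\mu+\zeta)_U-(\mu+\zeta)_{U^*}\ge0 .$$
Since $\mathbb E\zeta_{U^*}=0$, Lemma 10 gives $\mathbb EZ_\eta\le8\eta/L^3$.

If $\Delta_{\widehat U}\le\eta$, then $\widehat U\oplus U^*\subseteq B_\eta$. The optimality of $\widehat U$ gives $\xi_{\widehat U}-\xi_{U^*}\ge\Delta_{\widehat U}$, and hence $Z_\eta\ge\Delta_{\widehat U}$. By Markov's inequality,
$$\mathbb P(\eta/2<\Delta_{\widehat U}\le\eta)\le16/L^3 .$$
Summing over the $O(L)$ values of $\eta$ shows that w.h.p. $\Delta_{\widehat U}\le n^{-2}$. By Lemma 4, this forces $\widehat U=U^*$.

**Step 4.** By Markov's inequality, w.h.p. the means satisfy $\mathbb P(\widehat U=U^*\mid\mu)\ge0.9$. Fix such means. The maximum of the centered Gaussians $(\xi_U-\xi_{U^*})/\Delta_U$ over $U\ne U^*$ is then at most $1$ with probability at least $0.9$. So each of them has variance at most $1$, and their maximum has median at most $1$. By Gaussian concentration, its expectation lies in $[0,3]$.

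Taking $\alpha$ proportional to $\tau$ in Definition 2 gives
$$\rho^*\le\sum_v\tau_v\qquad\text{and}\qquad\gamma^*\le9\sum_v\tau_v .$$
Both are at most $n^{2+o(1)}$. Finally, Lemma 4 gives $R=O(L)$ in Fact 4. Running that algorithm with $\delta/4$ completes the proof. ∎
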